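# Sizing a Single Recycling Plant: Hardness and Tight Iteration Bounds for Adaptive Piecewise Linear Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brun and Sun plan closed-loop battery recycling with a multistage stochastic program that has concave, power-law capacity costs. They solve it with a reformulation that removes most concave variables, a finitely convergent adaptive piecewise linear approximation algorithm (aPWL), and Benders' decomposition with grouped cuts. We establish worst-case limits for all three techniques within their model. When the number of stages is part of the input, sizing one plant, with one zone, one chemistry and an explicitly listed scenario tree, is weakly NP-hard. On such instances with $O(k)$ stages and scenarios, exact solution can require $2^k$ aPWL iterations and $2^{k-1}$ Benders' cuts, however the cuts are grouped. We also determine the convergence rate of aPWL when its subproblems return extreme points. With $n$ identical plants and tolerance $\varepsilon\to0$, the worst case over instances of size $\exp(O(\sqrt{\log(1/\varepsilon)}))$ is $\Theta(n/\sqrt\varepsilon)$ iterations for the original model and $\Theta(1/\sqrt\varepsilon)$ for the reformulation. These results hold for every fixed strictly concave cost in the model's power-law class. For a single open-loop plant, in contrast, aPWL terminates exactly in polynomially many iterations.

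## 1 Introduction

Recycling plants for electric vehicle batteries must be sized before the supply of retired batteries, the demand for new ones, or the price of cathode material is known. Large plants also cost less per tonne than small ones. A planning model must therefore combine a scenario tree with concave capacity costs.

Brun and Sun (2024) build such a model, called (P), and make it solvable in three steps. First, a reformulation (PMI) replaces a group of identical facilities by a count of full facilities and one partial facility. In one experiment, this reduces 18,735 capacity variables to 96. Second, their aPWL algorithm minimizes a piecewise linear interpolant of the cost and adds breakpoints at the minimizer. They prove that it terminates, bounding its iterations by one plus the number of capacity vectors that occur at extreme points. Third, they solve the subproblems by Benders' decomposition with grouped cuts.

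None of their reported runs takes more than eight aPWL iterations. One might hope to improve finite convergence to a polynomial bound, at least when few concave variables remain and the constraints are simple inventory balances. We show that this fails with one concave variable, and we find the rate that does hold. Our contributions are the following.

1. **Model structure:**
   - We show that one plant with two inventories, on a tree with $O(k)$ scenarios, can reproduce the cost function of a newsvendor with $2^k$ demand scenarios (Theorem 1).
   - We deduce that sizing one plant is weakly NP-hard when the number of stages is part of the input (Theorem 2).

2. **Lower bounds:**
   - We construct instances of polynomial size on which exact solution by aPWL, by spatial branch and bound with secant relaxations, or by Benders' decomposition takes exponentially many steps (Theorem 3).
   - At tolerance $\varepsilon$, we force $\Omega(n/\sqrt\varepsilon)$ aPWL iterations on (P) with $n$ facilities and $\Omega(1/\sqrt\varepsilon)$ on (PMI), using trees of size $\varepsilon^{-o(1)}$.

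3. **Upper bounds:**
   - We prove a matching bound for aPWL with power-law costs over general bounded mixed-integer linear sets, assuming extreme point iterates (Theorem 4). On instances of the size just described, the reformulation lowers the worst-case iteration count by a factor of order exactly $n$ (Corollary 1).
   - We show that a single open-loop plant needs only polynomially many iterations (Proposition 1).

The lower bounds hold for the discount rate, holding cost and resale rate used by Brun and Sun. Only supply, demand and price vary over the tree.

Section 2 reviews related work. Section 3 presents the model and its properties, and Section 4 bounds the algorithms. Section 5 concludes. All proofs are in the appendix.

## 2 Literature Review

### 2.1 Capacity Planning with Few Concave Variables

Several structured problems with few capacity variables are tractable. Tuy et al. (1996) solve concave production-transportation problems with a fixed number of factories in strongly polynomial time. Atamtürk and Hochbaum (2001) give polynomial algorithms for deterministic capacity acquisition with lot sizing. The hardness results of Ahmed et al. (2016) for related grid networks allow concave costs on many arcs. In stochastic programming, hardness commonly arises from an implicitly described distribution (Dyer and Stougie 2006, Buchheim 2026). Our trees are explicit, and the expected operating cost of a given capacity is the value of a linear program of polynomial size.

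Over general polyhedra, one concave quadratic variable is enough for NP-hardness (Pardalos and Vavasis 1991). Parametric linear programs and network flows can have exponentially many breakpoints (Zadeh 1973, Murty 1980). These constructions are free to design the constraints or the network. We work with the prescribed dynamics of one recycling plant and a prescribed cost function.

We borrow two ideas. Repeated reflection as a compact description of many linear pieces appears in Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011), and in the sawtooth approximation of the square by Yarotsky (2017). Encoding a number problem in two oppositely perturbed exponential constructions is due to Disser and Skutella (2018). Our new steps are to implement reflection by scenario branching and to fit the resulting functions to an arbitrary power law at the optimal scale.

### 2.2 Piecewise Linear Approximation and Decomposition

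Refinement at the incumbent is used by D'Ambrosio et al. (2009) and You and Grossmann (2011). Brun and Sun (2024) prove it finite for separable concave costs, as Shectman and Sahinidis (1998) do for spatial branch and bound.

Magnanti and Stratila (2012) approximate a nondecreasing concave cost on $[l,u]$ to relative error $\varepsilon$ with $O(\varepsilon^{-1}\log(u/l))$ pieces. They show that the square root needs $\Omega(\varepsilon^{-1/2}\log(u/l))$ pieces. This does not give a lower bound for an adaptive method, which need not approximate the whole function. Rote (1992) proves quadratic error decay for sandwich algorithms, which choose their points to reduce approximation error. Pirani (2026) bounds a global lower-model method for difference-of-convex programs by $O(\varepsilon^{-d/2})$ iterations, where $d$ is a curvature dimension. We know of no earlier tight iteration bound for aPWL.

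Birge and Louveaux (1988) and Biel and Johansson (2019) bound the iterations of single-cut, multi-cut and aggregated Benders' methods from above. Our lower bound applies to all groupings simultaneously.

## 3 Single-Product Recycling Model

### 3.1 Multistage Stochastic Model

We specialize (P) to one zone, one chemistry, one material and one planning period. Each stage has one time period. Recycling is direct, with unit yield and no variable cost, and cathode production is switched off. The purchase price of cathode powder equals its value.

**Capacity.** There are $n$ identical facilities with capacities $y_j\in[0,u]$ and total capacity $Y=\sum_j y_j$. A facility costs
$$
f(y)=w+\sum_l c_l y^{\alpha_l}\quad(y>0),\qquad f(0)=0, \tag{1}
$$
per period, where $w,c_l\ge0$ and $\alpha_l\in(0,1]$.

**Inventory balance.** A node $\omega$ with parent $\omega'$ has battery supply $s_\omega$, powder demand $d_\omega$ and price $v_\omega$. The firm recycles $r_\omega$, sells $q_\omega$ of this output, and uses $x_\omega$ of recycled powder to meet demand. It purchases the rest of the demand. The battery inventory $b$ and powder inventory $m$ start at zero and satisfy
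$$
\begin{gathered}
b_\omega=b_{\omega'}+s_\omega-r_\omega,\qquad m_\omega=m_{\omega'}+r_\omega-q_\omega-x_\omega,\\
0\le q_\omega\le r_\omega\le Y,\qquad 0\le x_\omega\le d_\omega,\qquad b_\omega,m_\omega\ge0 .
\end{gathered} \tag{2}
$$

**Cost.** Let $\gamma$ be the discount rate, $\rho$ the holding cost rate and $\eta$ the fraction of value recovered by a sale. We divide the objective by $\Gamma=\sum_t(1-\gamma)^{t-1}$. A node in period $t$ with probability $p_\omega$ then has *weight* $\pi_\omega=p_\omega(1-\gamma)^{t-1}v_\omega/\Gamma$. The problem becomes
$$
\mathrm{OPT}=\min_{y\in[0,u]^n}\ \sum_{j=1}^n f(y_j)+Q(Y), \tag{P}
$$
where
$$
Q(Y)=\min\Big\{\sum_\omega\pi_\omega\,(d_\omega-x_\omega-\eta q_\omega+\rho m_\omega)\ :\ (2)\Big\}.
$$
The function $Q$ is convex, piecewise linear and nonincreasing.

The reformulation (PMI) writes $Y=ju+y_+$, with $j\in\{0,\dots,n-1\}$ and $y_+\in[0,u]$, and charges $jf(u)+f(y_+)$. We use two results of Brun and Sun (2024, Theorems 1 and 2). At an extreme point of the feasible region of (P), in capacity and operational variables jointly, at most one $y_j$ lies in $(0,u)$. Also, (P) and (PMI) have the same optimal value. For $n=1$ the formulations coincide.

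### 3.2 Model Properties

The following assumption is in force for (P) and (PMI) throughout.

**Assumption 1.** *The numbers $u>0$, $\gamma\in[0,1)$, $\rho\ge0$, $\eta\in(0,1)$ and the parameters of $f$ are fixed rationals. Some term of (1) has $c_l>0$ and $\alpha_l<1$.*

Constants may depend on these data and on nothing else. We write $h=u/2$.

Any rooted forest with nonnegative rational labels $(s,d,\pi)$ defines an instance. Its roots are the first-stage nodes. We extend all leaves to a common depth by nodes with zero labels, make the scenarios equally likely, and choose $v_\omega$ to obtain the weight $\pi_\omega$. The function $Q$ is additive over the trees of the forest and scales with the weights.

Our first result shows that a small tree can hide exponentially many breakpoints.

**Theorem 1.** *Let $k\ge0$, and let $a_0,\dots,a_k\in[0,h]$ be rationals with $a_j\ge\sum_{i>j}a_i$ for $1\le j\le k$. Let $Z=h+a_0+\sum_{j=1}^k\pm a_j$, with independent uniform signs. One can construct in polynomial time a tree with $3k+6$ stages and $O(k+1)$ scenarios such that*
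$$
Q(Y)=\mathrm{const}-\lambda_kY+\mathbb E|Y-Z|\qquad\text{for all }Y\in[h,u].
$$
*The rational $\lambda_k\ge0$ does not depend on $a_0,\dots,a_k$. Both $\lambda_k$ and the total weight of the tree are at most a constant $\bar\lambda$.*

The tree is a path with leaves attached. Suppose that the powder inventory is $h+t$. A possible powder order induces the firm to raise it to $h+\max\{t,a\}$. In the next period, a possible rush order limits consumption to $\min\{t,a\}$. In a third period the firm recycles and sells its remaining batteries. The inventory is now $h+|t-a|$, so these three periods can double the number of breakpoints.

We can place the breakpoints so that $Q$ nearly cancels the curvature of $f$. The objective then has exponentially many local minima of almost equal value, and it is hard to choose among them.

**Theorem 2.** *Let $n=1$. Given an explicitly listed scenario tree and a rational $\varepsilon>0$ in binary, it is NP-hard to find a capacity whose cost is at most $\mathrm{OPT}+\varepsilon$.*

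The reduction is from Subset Sum, so it establishes weak NP-hardness.

## 4 Algorithmic Limits

### 4.1 Adaptive Piecewise Linear Approximation

The aPWL algorithm starts with the breakpoints $0$ and $u$ for each concave variable. In iteration $s$, it replaces each cost $f_i$ by its interpolant $\bar f_i^s$ at the current breakpoints and solves the resulting problem exactly. This gives a lower bound $\mathrm{LB}_s$ and a capacity vector $y^s$. The algorithm then adds the breakpoint $y_i^s$ for every $i$ with $\bar f_i^s(y_i^s)<f_i(y_i^s)$.

At tolerance $\varepsilon\ge0$, the algorithm stops once $\mathrm{LB}_s$ is within $\varepsilon$ of the true cost of some iterate. We keep the assumption under which Brun and Sun prove finite convergence.

**Assumption 2.** *Each subproblem returns an extreme point of the polytope obtained by fixing the integer variables at their returned values.*

### 4.2 Lower Bounds

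**Theorem 3.** *There is a constant $c>0$ such that, for every $k\ge2$, there are two scenario trees with at most $3k+6$ stages:*

- *one with $O(k)$ scenarios and encoding length polynomial in $k$, for which we set $\varepsilon_k=c\,64^{-k}$;*
- *one with encoding length $\exp(O(\sqrt k))$, for which we set $\varepsilon_k=c\,4^{-k}$.*

*On either tree, the following hold for every $n\ge1$ and $0\le\varepsilon\le\varepsilon_k$.*

1. *aPWL takes at least $n(2^k-1)+1$ iterations on (P) and at least $2^k$ on (PMI).*
2. *Let $n=1$. Any partition of $[0,u]$ into intervals whose secant relaxations all have value at least $\mathrm{OPT}-\varepsilon$ has at least $2^k$ intervals.*
3. *A Benders' master problem with value at least $\mathrm{OPT}-\varepsilon$ contains at least $2^{k-1}$ cuts. This holds for every grouping of the first-stage nodes, even if the master represents $f$ exactly.*

Part 2 bounds the number of leaves in spatial branch and bound. The proof bounds the size of the final certificate, so a better choice of breakpoints or cuts cannot make that certificate small. The optimal values of these instances are bounded by a constant in absolute value. The theorem therefore also holds for relative tolerances, with a smaller $c$.

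### 4.3 A Matching Upper Bound

The next result does not use the recycling constraints. Its difficulty is that the subproblem dictates the breakpoints, which may be poorly placed for approximating $f_i$. The proof shows that poor placement forces the lower bound to rise.

**Theorem 4.** *Apply aPWL to minimize $\sum_{i=1}^nf_i(y_i)$ plus a linear function over a nonempty compact set on which $0\le y_i\le u_i$, starting from the breakpoints $\{0,u_i\}$. Suppose that each $f_i$ has the form (1), with all exponents at least $\alpha\in(0,1]$. Suppose also that every nonzero $y_i^s$ is at least $2^{-L}u_i$, where $L\ge0$. At tolerance $\varepsilon>0$, the number of iterations is at most*
$$
1+\frac{450}{\alpha}\sum_{i=1}^n\sqrt{\frac{f_i(u_i)}{\varepsilon}}+12nL\Big(2+\log_2^+\frac{\sum_if_i(u_i)}{\varepsilon}\Big).
$$

Here $\log_2^+=\max\{\log_2,0\}$. For a rational mixed-integer linear set with bounded variables, Assumption 2 and Cramer's rule give a value of $L$ that is polynomial in the encoding length.

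**Corollary 1.** *Fix a sufficiently large constant $K$, and consider scenario trees of encoding length at most $\exp(K\sqrt{\log(1/\varepsilon)})$. For each $n$ and all sufficiently small $\varepsilon$, the worst-case number of aPWL iterations is $\Theta(n/\sqrt\varepsilon)$ on (P) and $\Theta(1/\sqrt\varepsilon)$ on (PMI). The implied constants do not depend on $n$.*

Thus aPWL satisfies a bound of the form $\mathrm{poly}(\text{input length})\cdot\varepsilon^{-\beta}$ for $\beta=1/2$, and for no smaller $\beta$, even with one plant.

### 4.4 Open-Loop Models

Brun and Sun obtain an open-loop model by removing the nonnegativity constraint on purchases of new powder. In (2), this removes the bound $x_\omega\le d_\omega$. The exponential behavior then disappears.

**Proposition 1.** *Let $n=1$ and remove the constraints $x_\omega\le d_\omega$. On a tree with $V$ nodes and $S$ stages, aPWL terminates exactly within $2S(V+1)^2+2$ iterations.*

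## 5 Conclusion

Reducing the number of concave variables cannot by itself give a polynomial guarantee for the exact solution of the closed-loop recycling model. One plant already supports exponential lower bounds for aPWL and Benders' decomposition, and sizing it is weakly NP-hard. Finite convergence of aPWL can be strengthened to a rate of order $\varepsilon^{-1/2}$, and this exponent is optimal.

Our instances have many stages and finely tuned data. The exponential bounds require exponentially small tolerances, as Theorem 4 shows they must. They are consistent with the fast solution times reported for three stages at tolerance $10^{-4}$. We leave open whether one closed-loop plant can be sized in polynomial time when the number of stages is fixed and each stage contains many periods.

## A Appendix

Section A.1 proves Theorem 1. Section A.2 fits the operating cost to $f$. Section A.3 proves Theorems 2 and 3, and Section A.4 proves the upper bounds.

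### A.1 Construction of the Scenario Tree

Call $\pi_\omega(x_\omega+\eta q_\omega-\rho m_\omega)$ the *reward* of node $\omega$. Then $Q(Y)$ is a constant minus the maximum total reward. Write $I=b+m$ for total inventory.

**Lemma A.1.** *Consider a leaf with unit weight and data $(s,d)$, entered with inventories $(b,m)$. With $\bar r=\min\{Y,b+s\}$, its maximum reward is*
$$
\eta(m+\bar r)+(1-\eta)\min\{d,m+\bar r\}-(\eta+\rho)(m-d)^+ .
$$

*Proof.* Let $m'$ be the final powder inventory. Eliminating $q$, the reward is $\eta(m+r)+(1-\eta)x-(\eta+\rho)m'$. By (2), we have $r\le\bar r$, $x\le\min\{d,m+\bar r\}$ and $m'\ge(m-d)^+$. Setting all three to their bounds gives $q=m+\bar r-x-m'\in[0,\bar r]$, which is feasible. ∎

**Proof of Theorem 1.** Fix $Y\in[h,u]$ and let $\theta=(1-\eta)/4$.

*Step 1: attachments.* Let a node end with inventories $(b,m)$. Lemma A.1 bounds the reward of three kinds of unit-weight leaf children.

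| Leaf | $(s,d)$ | Upper bound on reward | Attained if |
|---|---|---|---|
| market | $(u,2u)$ | $m+Y$ | $m\le u$ |
| order | $(u,D)$ | $\eta Y+(1+\rho)D-\rho m-(\eta+\rho)(D-m)^+$ | $m\ge D$ |
| rush | $(0,u)$ | $\eta I+(1-\eta)u-(1-\eta)(u-I)^+$ | $b\le Y,\ m\le u$ |

For $c\ge0$, we define three attachments.

- $\mathcal M(c)$ is a market leaf of weight $c$. Its reward is at most $c(m+Y)$.
- $\mathcal O(c,D)$ is an order leaf of weight $c/(\eta+\rho)$ together with a market leaf of weight $c\rho/(\eta+\rho)$. Its reward is at most a constant plus $c\,[Y-(D-m)^+]$.
- $\mathcal R(c)$ is a rush leaf of weight $c/\eta$. Its reward is at most a constant plus $c\,[I-4\theta(u-I)^+]$.

These bounds are attained when $b\le Y$ and $m\le u$, provided that $m\ge D$ for $\mathcal O$ and $I\ge u$ for $\mathcal R$.

*Step 2: the tree.* Take the path $\mathsf U,\mathsf V,\mathsf A_0,\mathsf B_0,\mathsf C_0,\dots,\mathsf A_k,\mathsf B_k,\mathsf C_k$ with the following data.

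| Node | $s$ | $d$ | Weight | Attachment |
|---|---|---|---|---|
| $\mathsf U$ | $u$ | $0$ | $1$ | $\mathcal M(2)$ |
| $\mathsf V$ | $0$ | $0$ | $2/\eta$ | none |
| $\mathsf A_j$ | $h$ | $0$ | $2^{-j}$ | $\mathcal O(2^{-j},h+a_j)$ |
| $\mathsf B_j$ | $0$ | $a_j$ | $2^{-j}$ | $\mathcal R(2^{-j}/4)$ |
| $\mathsf C_j$ | $0$ | $0$ | $3\cdot2^{-j}/(4\eta)$ | $\mathcal M(2^{-j}(1/4-\theta/2))$ |

Attach also $\mathcal M(2^{-k-1}(1-\theta))$ to $\mathsf C_k$. Finally, attach $\mathcal M(\rho\pi)$ to each path node of weight $\pi$. In the bounds below, this cancels the node's holding cost. The tree has $3k+6$ stages and $O(k+1)$ leaves.

*Step 3: an upper bound on the reward.* Consider any feasible policy. We write $\lesssim$ for an inequality that holds up to an added affine function of $Y$, the same for all policies.

We have $q_{\mathsf U}+q_{\mathsf V}=u-I_{\mathsf V}$ and $m_{\mathsf U}\le\min\{Y,m_{\mathsf V}\}$. The latter gives $2m_{\mathsf U}\le Y+m_{\mathsf V}-|m_{\mathsf V}-Y|$. Hence the reward of $\mathsf U$, $\mathsf V$ and their attachments is
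$$
\lesssim\ \eta q_{\mathsf U}+2q_{\mathsf V}+2m_{\mathsf U}\ \lesssim\ 2m_{\mathsf U}-2I_{\mathsf V}\ \lesssim\ -I_{\mathsf V}-b_{\mathsf V}-|m_{\mathsf V}-Y|. \tag{A.1}
$$

Let $b_j,m_j,I_j$ be the inventories at $\mathsf C_j$, where $\mathsf C_{-1}=\mathsf V$. Fix $j\ge0$, drop it from the node names, and define the shortfall
$$
o_j=(h+a_j-m_{\mathsf A})^++(u-I_{\mathsf B})^+ .
$$
The balance equations give
$$
q_{\mathsf A}+q_{\mathsf B}+x_{\mathsf B}=I_{j-1}+h-I_{\mathsf B},\qquad q_{\mathsf C}=I_{\mathsf B}-I_j. \tag{A.2}
$$
Leave aside the extra attachment at $\mathsf C_k$. The reward of $\mathsf A,\mathsf B,\mathsf C$ and their attachments, multiplied by $2^j$, is then
$$
\begin{aligned}
&\lesssim\ q_{\mathsf A}+q_{\mathsf B}+x_{\mathsf B}+\tfrac34q_{\mathsf C}+\tfrac14I_{\mathsf B}+(\tfrac14-\tfrac\theta2)m_j-\theta o_j\\
&\lesssim\ I_{j-1}-\tfrac12I_j-\tfrac14b_j-\tfrac\theta2m_j-\theta o_j .
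\end{aligned} \tag{A.3}
$$

Multiply (A.3) by $2^{-j}$, sum over $j$, and add (A.1). The terms in $I$ telescope to $-2^{-k-1}I_k$. Together with the extra attachment at $\mathsf C_k$, they contribute $\lesssim-\theta2^{-k-1}m_k$. Each $b_{j-1}$ has coefficient at most $-\theta2^{-j}$. Put $t_j=m_j-h$ and $e_j=b_{j-1}+o_j$. The total reward is
$$
\lesssim-\theta\Big[\,|m_{\mathsf V}-Y|+\sum_{j=0}^k2^{-j}e_j+\sum_{j=1}^k2^{-j}t_{j-1}+2^{-k}t_k\Big]. \tag{A.4}
$$

*Step 4: reflection.* Powder leaves inventory only through demand, so $m_j\ge m_{\mathsf A}-x_{\mathsf B}$ and $m_{\mathsf A}\ge m_{j-1}$. Since $x_{\mathsf B}\le a_j$, we obtain $t_j\ge t_{j-1}-a_j$.

By (A.2), we also have $x_{\mathsf B}\le b_{j-1}+t_{j-1}+(u-I_{\mathsf B})^+$. Moreover, $m_{\mathsf A}\ge h+a_j-(h+a_j-m_{\mathsf A})^+$. These give $t_j\ge a_j-t_{j-1}-e_j$. Therefore
$$
|t_{j-1}-a_j|\le t_j+e_j\qquad(0\le j\le k). \tag{A.5}
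$$

Define functions on $\mathbb R$ by
$$
\Phi_k(t)=t,\qquad \Phi_{j-1}(t)=\tfrac12(t+a_j)+\tfrac12\Phi_j(|t-a_j|)\quad(1\le j\le k).
$$
By downward induction, each $\Phi_j$ is nondecreasing and 1-Lipschitz.

Let $X_j=\sum_{i>j}\pm a_i$. We claim that $\Phi_j(t)=\mathbb E|t-X_j|$ for $t\ge0$. This is clear for $j=k$. For the step from $j$ to $j-1$, condition on the sign of $a_j$. Since $|X_j|\le a_j$, one sign gives $\mathbb E(t+a_j-X_j)=t+a_j$. By symmetry of $X_j$, the other gives $\Phi_j(|t-a_j|)$. This proves the claim, and hence $\mathbb E|Y-Z|=\Phi_0(|Y-h-a_0|)$.

Now (A.5) yields
$$
\mathbb E|Y-Z|\le|m_{\mathsf V}-Y|+e_0+\Phi_0(t_0),\qquad
\Phi_{j-1}(t_{j-1})\le\tfrac12\big(t_{j-1}+a_j+e_j+\Phi_j(t_j)\big).
$$
Chaining these inequalities shows that the bracket in (A.4) is at least $\mathbb E|Y-Z|-\sum_{j=1}^k2^{-j}a_j$. The total reward is thus $\lesssim-\theta\,\mathbb E|Y-Z|$.

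*Step 5: attainment.* At $\mathsf U$, recycle $Y$ and keep the powder. At $\mathsf V$, recycle and sell the remaining $u-Y\le Y$. Suppose that $\mathsf A_j$ is entered with $b=0$ and $m=h+t$, where $t\in[0,h]$.

- At $\mathsf A_j$, recycle $(a_j-t)^+$ and keep the powder.
- At $\mathsf B_j$, recycle nothing and use $\min\{a_j,t\}$.
- At $\mathsf C_j$, recycle and sell all remaining batteries.

This leaves $b=0$ and $m=h+|t-a_j|$, with $|t-a_j|\in[0,h]$. Act optimally at every leaf.

Along the path, $b\le h\le Y$ and $m\le u$. Also $m_{\mathsf A_j}\ge h+a_j$ and $I_{\mathsf B_j}\ge u$. Thus every attachment attains its bound and every $e_j$ vanishes. There are no sales at $\mathsf U$, $\mathsf A_j$ or $\mathsf B_j$. Consequently (A.1), (A.3), (A.4) and (A.5) are all tight, and the maximum reward equals an affine function of $Y$ minus $\theta\,\mathbb E|Y-Z|$.

The slope of this affine function is one plus the sum of the parameters $c$ of all attachments $\mathcal M$ and $\mathcal O$. It does not depend on the $a_j$. The slope and the total weight are both bounded by geometric series. Dividing all weights by $\theta$ completes the proof. ∎

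### A.2 Fitting the Operating Cost to the Capacity Cost

Formula (1) defines $f$ beyond $u$. The function $|f''|$ is positive and decreasing on $(0,\infty)$. Fix positive rationals
$$
\kappa\le|f''(2u)|,\qquad\Lambda\ge|f''(h)|,\qquad\delta_0\le\min\Big\{\frac{\kappa h}{400\Lambda},\ \frac{f'(2u)}{\bar\lambda\Lambda}\Big\}.
$$
Since $f(y)+\kappa y^2/2$ is concave on $[0,2u]$, the chord of $f$ over any $[a,b]\subseteq[0,2u]$ satisfies
$$
f(y)-\mathrm{chord}(y)\ge\tfrac\kappa2(y-a)(b-y)\qquad(a\le y\le b). \tag{A.6}
$$

For $k\ge2$ and rational $\delta\in(0,\delta_0]$, put $N=2^k$ and $\Delta=\delta/N$. Define
$$
z_i=u-i\Delta,\qquad g_i=\frac{2f(z_i)-f(z_i-\Delta)-f(z_i+\Delta)}{\Delta^2}\in[\kappa,\Lambda]\qquad(0\le i<N).
$$
Let $\ell=z_{N-1}$. Write $i/N=\sum_{j=1}^k\xi_j2^{-j}$ with $\xi_j\in\{0,1\}$. A *subcube* is a set of indices obtained by fixing some of these digits. If $i$ is uniform on a subcube, then $z_i$ has the form of $Z$ in Theorem 1, with the amplitude $\delta2^{-j-1}$ for each free digit $j$.

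**Lemma A.2.** *Let $0<\sigma\le\kappa\Delta^2/100$. Suppose that $\hat g$ is a nonnegative rational combination of $H$ subcube indicators, with $|\hat g_i-g_i|\le\sigma/\delta^2$ for all $i$. Then there is an instance, consisting of $H$ scaled trees from Theorem 1 and two single nodes, for which $F=f+Q$ has the following properties. Here $F_0$ is a number with $|F_0|=O(1)$.*

1. *$|F(z_i)-F_0|\le\sigma$ for all $i$.*
2. *If $Y\in[\ell,u]$ has distance $e$ from the nearest $z_i$, then $F(Y)\ge F_0-\sigma+\kappa\Delta e/4$.*
3. *$F(Y)\ge F(\ell)$ for $0\le Y\le\ell$.*
4. *$\mathrm{OPT}\ge F_0-\sigma$ for every $n$.*

*Proof.* The function $P(Y)=\frac\Delta2\sum_ig_i|Y-z_i|$ has second difference $\Delta^2g_i$ at $z_i$. Hence $f+P$ agrees with an affine function at $u+\Delta$ and at all $z_i$. The slope of that function is
$$
\lambda^*=\frac{f(u+\Delta)-f(u)}{\Delta}+\frac\Delta2\sum_ig_i\ \ge\ f'(2u).
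$$
The sum telescopes, so $\lambda^*$ can be approximated in polynomial time. Choose a rational $\hat\lambda\in[\lambda^*,\lambda^*+\sigma/(2u)]$.

For each subcube, take its tree from Theorem 1. Multiply its weights by $\Delta/2$, by the cardinality of the subcube, and by its coefficient in $\hat g$. These multipliers sum to $\frac\Delta2\sum_i\hat g_i\le\delta\Lambda$. The linear terms of the trees therefore sum to $-\lambda Y$, where $0\le\lambda\le\bar\lambda\delta\Lambda\le\hat\lambda$.

Add a first-stage market leaf of weight $\hat\lambda-\lambda$. Add also a first-stage leaf with $s=d=\ell$ and a fixed rational weight $M\ge f(u)/h$. By Lemma A.1, the cost of this last leaf is $M(\ell-Y)^+$. On $[\ell,u]$ we now have
$$
Q(Y)=\mathrm{const}-\hat\lambda Y+\frac\Delta2\sum_i\hat g_i|Y-z_i|. \tag{A.7}
$$

Replacing $\hat g$ by $g$ changes (A.7) by at most $\frac\Delta2N(\sigma/\delta^2)\delta=\sigma/2$. Replacing $\hat\lambda$ by $\lambda^*$ changes it by at most $\sigma/2$. After both replacements, $F$ takes a constant value $F_0$ on the grid. This proves part 1. The total weight is bounded and all demands are at most $2u$, so $|Q(u)|$ and $|F_0|$ are bounded.

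The function $Q$ is affine between grid points. Part 2 thus follows from part 1 and (A.6), since $e\le\Delta/2$.

For part 3, the cost of every tree is nonincreasing in $Y$, so $Q(Y)-Q(\ell)\ge M(\ell-Y)$. Concavity gives $f(\ell)-f(Y)\le(\ell-Y)f(\ell)/\ell\le M(\ell-Y)$.

For part 4, suppose first that $Y\le u$. Then $\sum_jf(y_j)\ge f(Y)$, and parts 2 and 3 apply. If $Y>u$, then $\sum_jf(y_j)\ge Yf(u)/u$. By part 1 and (A.6) on $[0,u]$,
$$
Q(u-\Delta)-Q(u)\le f(u)-f(u-\Delta)+2\sigma\le\frac{\Delta f(u)}u-\frac\kappa2\Delta(u-\Delta)+2\sigma\le\frac{\Delta f(u)}u .
$$
Convexity gives $Q(Y)\ge Q(u)-(Y-u)f(u)/u$. The objective is therefore at least $F(u)\ge F_0-\sigma$. ∎

**Lemma A.3.** *The hypothesis of Lemma A.2 can be met in each of the following cases.*

1. *For rational $\nu\in(0,1]$, take $\delta=\delta_0\nu4^{-k}$ and $\sigma=\nu\kappa\Delta^2/100$. Then $\hat g$ can be constant, so $H=1$.*
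2. *Take $\delta=\delta_0$ and $\sigma=\kappa\Delta^2/100$. Then $H=\exp(O(\sqrt k))$ suffices, with coefficients of $O(k)$ bits.*

*Proof.* For $t\in[0,1-1/N]$, define $g(t)$ by the formula for $g_i$ with $u-\delta t$ in place of $z_i$. Then $g(t)$ is an average of $-f''$ against a translated fixed kernel supported in $[h,2u]$. Termwise differentiation of (1) gives $|f^{(p+2)}(y)|\le(p+1)!\,y^{-p}|f''(y)|$. With $\beta=\delta/h$, it follows that
$$
|g^{(p)}(t)|\le\Lambda\,(p+1)!\,\beta^p. \tag{A.8}
$$

In case 1, we have $|g_i-g_0|\le2\Lambda\beta\le\nu\kappa4^{-k}/200=\sigma/(2\delta^2)$. Take for $\hat g$ a rational within $\sigma/(2\delta^2)$ of $g_0$.

In case 2, expand $g$ as a multilinear polynomial in the digits:
$$
g\Big(\sum_j\xi_j2^{-j}\Big)=\sum_{J\subseteq\{1,\dots,k\}}G_J\prod_{j\in J}\xi_j .
$$
The coefficient $G_J$ is the iterated forward difference of $g$ at $0$ with steps $2^{-j}$, $j\in J$. Since $(|J|+1)!\le\prod_{j\in J}(j+1)$, inequality (A.8) implies
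$$
|G_J|\le\Lambda\prod_{j\in J}\beta(j+1)2^{-j}.
$$
As $\sum_{j\ge1}(j+1)2^{-j}=3$ and $\beta\le\kappa/(400\Lambda)$, we obtain
$$
\sum_{J\ne\emptyset}|G_J|\le\Lambda(e^{3\beta}-1)\le\kappa/2\le G_\emptyset/2. \tag{A.9}
$$

Write $\|J\|=\sum_{j\in J}j$. For $R>0$,
$$
\sum_{\|J\|>R}|G_J|\le2^{-R/2}\Lambda\prod_{j\ge1}\big(1+\beta(j+1)2^{-j/2}\big)=O(2^{-R/2}).
$$
Choose $R=4k+O(1)$ so that this is at most $\kappa4^{-k}/200$, and discard these terms. With $\tau=R^{-1/2}$, the number of remaining terms is at most
$$
e^{\tau R}\prod_{j\ge1}(1+e^{-\tau j})\le e^{\tau R+1/\tau}=e^{2\sqrt R}.
$$
Round their coefficients to dyadic rationals of $O(k)$ bits, with total error at most $\kappa4^{-k}/200$. The result $\hat g$ is within $\kappa4^{-k}/100=\sigma/\delta^2$ of $g$.

Each monomial is a subcube indicator. For a monomial with a negative coefficient, substitute
$$
-\prod_{j\in J}\xi_j=-1+\sum_{j\in J}(1-\xi_j)\prod_{i\in J,\ i<j}\xi_i .
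$$
By (A.9), the constant term remains at least $\kappa/2-\kappa/200>0$. This expresses $\hat g$ as a nonnegative combination of at most $ke^{2\sqrt R}$ subcube indicators. ∎

### A.3 Proofs of the Lower Bounds

**Proof of Theorem 2.** Consider a Subset Sum instance with positive integers $\psi_1,\dots,\psi_k$, where $k\ge2$, and positive target $\psi_0$. For the index $i$ with digits $\xi$, put $W_i=\sum_{j=1}^k\xi_j\psi_j-\psi_0$. Let $\nu=1/(4\sum_{j=0}^k\psi_j)$, so that $\nu|W_i|\le1/4$.

Build the instance of Lemma A.2 from case 1 of Lemma A.3. It uses one tree from Theorem 1. Replace this tree by two trees with half its multiplier, for the point sets
$$
z_i^+=z_i+\nu\Delta W_i\qquad\text{and}\qquad z_i^-=z_i-\nu\Delta W_i .
$$
Their amplitudes are $a_j=(2^{k-j}\mp\nu\psi_j)\Delta/2$. These are at most $h$ and satisfy $a_j-\sum_{i>j}a_i\ge3\Delta/8$. Their centers are within $\Delta/4$ of $u-(N-1)\Delta/2$, and so lie in $[h,u]$. Thus Theorem 1 applies, with the same $\lambda_k$ as before. The construction takes polynomial time.

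We use the identity $\frac12(|t-a|+|t+a|)=|t|+(|a|-|t|)^+$. After subtracting a constant, the new objective on $[\ell,u]$ is
$$
\tilde F(Y)=F(Y)+\frac{\Delta\hat g}2\sum_i\big(\nu\Delta|W_i|-|Y-z_i|\big)^+ .
$$
The $i$th summand vanishes at distance $\Delta/4$ or more from $z_i$. Hence $W_i=0$ implies $\tilde F(z_i)\le F_0+\sigma$.

Now let $Y\in[\ell,u]$ have a nearest grid point $z_i$ with $W_i\ne0$, at distance $e$. Since $\hat g\ge\kappa/2$ and $|W_i|\ge1$, Lemma A.2 gives
$$
\tilde F(Y)\ge F_0-\sigma+\frac{\kappa\Delta}4\big(e+(\nu\Delta-e)^+\big)\ge F_0-\sigma+\frac{\nu\kappa\Delta^2}4=F_0+24\sigma .
$$
The proof of part 3 of Lemma A.2 applies unchanged to $\tilde F$. The same bound therefore holds for $Y<\ell$ when $W_{N-1}\neq0$.

If the Subset Sum instance is solvable, the grid point nearest to any $\sigma$-optimal capacity thus encodes a solution. Testing this one subset decides the instance. ∎

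**Proof of Theorem 3.** Use the instances from the two cases of Lemma A.3, with $\nu=1$ in the first. They have the stated sizes. With $c=\kappa\delta_0^2/100$, both have $\varepsilon_k=\sigma=\kappa\Delta^2/100$.

Consider a solution in which one facility has capacity $z_i$ and all others have capacity zero. By Lemma A.2, its cost is at most $F_0+\sigma$, whereas $\mathrm{OPT}-\varepsilon\ge F_0-2\sigma$. Therefore:

$(*)$ *A relaxation with value at least $\mathrm{OPT}-\varepsilon$ underestimates the cost of each such solution by at most $3\sigma$.*

*Parts 1 and 2.* Suppose that the interpolant of some facility has no breakpoint in $(z_i-\Delta/2,z_i+\Delta/2)$. By (A.6), its error at $z_i$ is at least $\kappa\Delta^2/8>3\sigma$, which contradicts $(*)$. For $1\le i\le N-1$, these intervals are disjoint and contain neither $0$ nor $u$. Each facility therefore needs $N-1$ interior breakpoints. This proves part 2.

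On (P), each iterate has at most one capacity in $(0,u)$, by Assumption 2 and the extreme point property in Section 3.1. Each iteration thus adds at most one breakpoint, and the final subproblem has index at least $n(N-1)+1$. On (PMI), the same argument applies to the single concave variable $y_+$, using the solutions with $j=0$. This proves part 1.

*Part 3.* Restrict the master problem to solutions with one fixed facility of capacity $Y\in[0,u]$ and no other capacity. Its model of $Q$ becomes a function $\underline Q\le Q$ that is a sum, over groups, of maxima of affine functions of $Y$. The number of linear pieces of $\underline Q$ is at most the total number of cuts.

By $(*)$, we have $0\le Q(z_i)-\underline Q(z_i)\le3\sigma$. If one piece contained three consecutive grid points, the second difference of $Q$ at the middle point would be at most $6\sigma$. By part 1 of Lemma A.2, it is at least $\kappa\Delta^2-4\sigma=96\sigma$. Each piece therefore contains at most two grid points, and there are at least $N/2$ pieces. ∎

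### A.4 Proofs of the Upper Bounds

Notation in this section is local. Let $f$ have the form (1) on $[0,u]$, with exponents at least $\alpha$. Fix an interpolant $\bar f$ whose breakpoints include $0$ and $u$, and put $\varphi=f-\bar f$. Suppose that further breakpoints are inserted one at a time. Call an insertion at $y$ *productive* if $\varphi(y)>0$ and, just before the insertion, the current interpolant exceeds $\bar f(y)$ by at most $\frac23\varphi(y)$.

**Lemma A.4.** *Suppose that all nonzero breakpoints, original or inserted, are at least $2^{-L}u$. For every $\tau>0$, the number of productive insertions with $\varphi(y)\ge\tau$ is at most $\frac{25}\alpha\sqrt{f(u)/\tau}+6L$.*

*Proof.* Since $\varphi\le f(u)$, we may assume $\tau\le f(u)$. Let $a<b$ be consecutive breakpoints of $\bar f$, and define $o(y)=(y-a)/(b-y)$ on $(a,b)$. On $[a,b]$, both $\varphi$ and the excess of the current interpolant over $\bar f$ are concave and vanish at the endpoints.

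Suppose that $y'\in(a,b)$ is inserted before a productive insertion at $y\in(a,b)$. If $y'<y$, these two concavity properties give
$$
\frac23\varphi(y)\ \ge\ \varphi(y')\,\frac{b-y}{b-y'}\ \ge\ \varphi(y)\,\frac{y'-a}{y-a}\cdot\frac{b-y}{b-y'} .
$$
Thus $o(y)\ge\frac32o(y')$. The case $y'>y$ is symmetric. The values of $\ln o$ at productive insertions in $(a,b)$ are therefore separated by at least $\ln(3/2)>2/5$.

Suppose that $a>0$, and let $A=(b-a)(f'(a)-f'(b))$. The tangents at $a$ and $b$ give $\varphi(y)\le A\min\{o(y),1/o(y)\}$. So $\varphi(y)\ge\tau$ implies $|\ln o(y)|\le\ln(A/\tau)$. The interval contributes nothing if $A<\tau$. Otherwise it contributes at most
$$
1+5\ln(A/\tau)\le5\sqrt{A/\tau}.
$$

Let $f_0(y)=\sum_lc_ly^{\alpha_l}$ and $J(a,b)=\int_a^b\sqrt{f_0(y)}\,dy/y$. We distinguish two cases.

- If $b\le2a$, then $A\le(b-a)^2|f''(a)|\le(b-a)^2f_0(a)/(4a^2)\le J(a,b)^2$.
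- If $b>2a$, then $\varphi\le f_0(b)$ and $A\le(b/a)f_0(b)$. The contribution is at most $5\sqrt{f_0(b)/\tau}+5\ln(b/a)$. Since $f_0(y)/y^2$ is nonincreasing, $\sqrt{f_0(b)}\le2J(a,b)$.

In both cases the contribution is at most $10J(a,b)/\sqrt\tau+5\ln(b/a)$. The inequality $f_0(y)\le f(u)(y/u)^\alpha$ gives $J(0,u)\le2\sqrt{f(u)}/\alpha$. All intervals with $a>0$ thus contribute at most $\frac{20}\alpha\sqrt{f(u)/\tau}+4L$ in total.

Finally, let $a=0$. At inserted points, $o(y)\ge2^{-L}$ and $\varphi(y)\le f(b)(b-y)/b\le f(u)/o(y)$. This interval contributes at most
$$
1+\tfrac52\big(\ln(f(u)/\tau)+L\ln2\big)\le5\sqrt{f(u)/\tau}+2L .
$$
Adding the two bounds proves the lemma. ∎

**Proof of Theorem 4.** Define
$$
G_s=\sum_i(f_i-\bar f_i^s)(y_i^s),\qquad D_s=\mathrm{OPT}-\mathrm{LB}_s .
$$
Iterate $s$ has true cost $\mathrm{LB}_s+G_s$. Hence $0\le D_s\le G_s\le\sum_if_i(u_i)$, and every nonterminal iteration has $G_s>\varepsilon$.

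Divide the nonterminal iterations into classes, each with a scale $E$. Class $0$ has $D_s\le\varepsilon$ and $E=\varepsilon$. Class $p\ge1$ has $2^{p-1}\varepsilon<D_s\le2^p\varepsilon$ and $E=2^{p-1}\varepsilon$. Within a class, $G_s>E$ and the lower bounds differ by at most $E$.

Let $s$ be the first iteration of a class, and let $t$ be any iteration of that class. Put
$$
R_i=(\bar f_i^t-\bar f_i^s)(y_i^t)\ge0,\qquad g_i=(f_i-\bar f_i^t)(y_i^t)\ge0 .
$$
Iterate $t$ is feasible for subproblem $s$, so $\sum_iR_i\le\mathrm{LB}_t-\mathrm{LB}_s\le E$. Also $\sum_ig_i>E$. The coordinates with $g_i>R_i/2$ therefore have gaps $g_i$ that sum to more than $E/2$.

Each of these coordinates receives a breakpoint. The insertion is productive relative to $\bar f_i^s$, because $\varphi_i(y_i^t)=R_i+g_i$. Thus the quantities $\min\{\varphi_i(y_i^t),E\}$, summed over the productive insertions of iteration $t$, total at least $E/2$.

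If the class has $T$ iterations, integrating the bound of Lemma A.4 gives
$$
\frac{TE}2\le\sum_i\int_0^E\Big(\frac{25}\alpha\sqrt{\frac{f_i(u_i)}\tau}+6L\Big)d\tau ,
$$
and so
$$
T\le\frac{100}\alpha\sum_i\sqrt{\frac{f_i(u_i)}E}+12nL .
$$
At most $2+\log_2^+(\sum_if_i(u_i)/\varepsilon)$ classes are nonempty. The sum of $E^{-1/2}$ over all classes is less than $4.5\,\varepsilon^{-1/2}$. Summing over the classes and adding the terminal iteration proves the theorem. ∎

**Proof of Corollary 1.** For the lower bounds, use the second tree of Theorem 3, with the largest $k$ such that $c\,4^{-k}\ge\varepsilon$. Then $2^k\ge\frac12\sqrt{c/\varepsilon}$, and the encoding length is $\exp(O(\sqrt{\log(1/\varepsilon)}))$.

For the upper bounds, apply Theorem 4 with $n$ concave variables for (P) and one for (PMI). For fixed $n$, we have $L=\varepsilon^{-o(1)}$ on the instances considered. The last term of the bound is therefore $o(\varepsilon^{-1/2})$. ∎

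**Proof of Proposition 1.** Without the demand bound, a unit of powder available at $\omega$ has a fixed optimal value. It is given recursively by
$$
\mu_\omega=\max\Big\{\pi_\omega,\ -\rho\pi_\omega+\sum_{\chi\text{ child of }\omega}\mu_\chi\Big\}.
$$
Since $\mu_\omega\ge\eta\pi_\omega$, the best reward for given recycling quantities is $\sum_\omega\mu_\omega r_\omega$.

Let $R_\omega$ and $\Sigma_\omega$ be the cumulative recycling and supply on the path to $\omega$. Add a common root with $R=\Sigma=0$. The remaining constraints are
$$
R_\omega\le\Sigma_\omega,\qquad0\le R_\omega-R_{\omega'}\le Y,\qquad 0\le Y\le u .
$$
Every breakpoint $Y\in(0,u)$ of $Q$ is the $Y$-coordinate of a vertex of this polytope.

At such a vertex, form the components of the tree edges on which $R_\omega-R_{\omega'}\in\{0,Y\}$. Within a component, any two values of $R$ differ by $jY$ for an integer $j$ with $|j|\le S$. Call a node *anchored* if $R_\omega=\Sigma_\omega$.

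Suppose that $j=0$ for every pair of anchored nodes in the same component. Then we could perturb $Y$ in both directions, holding the anchored nodes fixed and keeping all tight constraints tight. This is impossible at a vertex. Hence $Y=(\Sigma_\omega-\Sigma_\chi)/j$ for two nodes $\omega,\chi$ and some $1\le j\le S$. It follows that $Q$ has at most $K=S(V+1)^2$ breakpoints in $(0,u)$.

Each of these points is a nonterminal iterate at most once. Now suppose that a nonterminal iterate lies in the interior of a linear piece of $Q$. Since $f$ is strictly concave, all later interpolants have a strict kink at that iterate. All later subproblem objectives are then concave and nonconstant on the piece, so they have no minimizer in its interior. Each of the at most $K+1$ pieces is thus used at most once in this way. Including the terminal iteration, there are at most $2K+2$ iterations. ∎
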